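# The Exact Rate for Balancing Gradient and Update Computations on Smooth Strongly Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Approx Composite Minimization (ACM) divides its time between gradient evaluations and inner steps on a model built from a curvature matrix $M$. We determine the best linear rate attainable from these two operations by a deterministic method in high dimension. Let $f$ be $M$-smooth and $\lambda$-strongly convex with respect to $M$, where $\mu I\preceq M\preceq I$, the constants $\lambda,\mu$ are known, and there is no regularizer. With an integer number $r$ of products with $M$ per gradient, the optimal contraction factor per gradient is the root $\rho\in(0,1)$ of

$$(1+q)(1-\rho)^2=\lambda(1-q)(1-q\rho),\qquad q=\Big(\frac{1-\sqrt\mu}{1+\sqrt\mu}\Big)^r .$$

The lower bound allows adaptive schedules and arbitrary reuse of past information. A new method with a fixed schedule attains the rate, which is strictly better than the guarantee obtained by nesting Chebyshev iteration inside the triple momentum method. For a constant cost ratio between the two operations, this determines the optimal asymptotic running time up to the rounding of $r$.

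## 1 Introduction

Karimireddy, Stich and Jaggi [7] observed that a gradient can cost far more than the update computed from it. Their ACM framework spends the spare time on a richer model, which it minimizes approximately. They prove a linear rate governed by the average subproblem accuracy and propose rules that tune the number of inner steps online.

We ask how far this approach can be taken. Acceleration improves both the outer and the inner loop. One could also warm-start the inner solver, recycle its earlier work, or choose the time of the next gradient from everything observed so far. We prove a lower bound that covers every deterministic method of this kind, and we give a method that matches it on smooth strongly convex problems.

**Paper outline and contributions.** Section 2 defines the cost model. Sections 3 and 4 present the method and its rate $\rho$. Section 5 contains the main result: in high dimension, no deterministic method has a better rate. Section 6 derives the optimal balance for a constant cost ratio. Proofs are in the appendix.

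*Table 1: Contraction of the distance to the minimizer per gradient, with $r$ products per gradient. Here $t=(1-q)/(1+q)$. The example has $\lambda=2/5$, $\mu=1/4$, $r=1$.*

| Source | Type | Factor | Example |
|---|---|---|---|
| Gradient calls alone [3] | lower | $1-\sqrt\lambda$ | 0.368 |
| All calls together [11, 12] | lower | $\big(\frac{1-\sqrt{\lambda\mu}}{1+\sqrt{\lambda\mu}}\big)^r$ | 0.519 |
| **Theorems 1 and 2** | **both** | $\rho$ | **0.600** |
| Chebyshev inside triple momentum [16] | upper | $1-t\sqrt\lambda$ | 0.684 |

## 2 Setup and Motivation

Fix $\lambda,\mu\in(0,1)$. An *instance* consists of a symmetric matrix $M$ with $\mu I\preceq M\preceq I$ and a differentiable $f:\mathbb R^d\to\mathbb R$ such that, for all $x,y$,

$$\tfrac\lambda2\|y-x\|_M^2\le f(y)-f(x)-\nabla f(x)^\top(y-x)\le\tfrac12\|y-x\|_M^2 .$$

Here $\|x\|_M^2=x^\top Mx$. This is the setting of [7, Theorem 1] with regularizer $g=0$, so our lower bounds also apply to methods for composite problems. The minimizer is $x^\star$ and the starting point is $0$.

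### 2.1 The cost of the computations

A method knows $\lambda$ and $\mu$ and may make two kinds of call at any point $x$.

- A *product call* returns $Mx$ and takes time $1$.
- A *gradient call* returns $f(x)$ and $\nabla f(x)$ as well as $Mx$, and takes time $c+1$, where $c>0$.

All other computation is free. One gradient call followed by $r-1$ product calls takes time $c+r$, as in [7, Section 7].

### 2.2 What separate analyses give

Taking $M=I$ in [3] gives the first row of Table 1. For the second row, take the classical hard quadratic with Hessian $A$ whose spectrum lies in $[\lambda\mu,1]$. Let $M$ be the affine function of $A$ that maps $\lambda\mu$ to $\mu$ and $1$ to $1$. Then each call reveals just one product with $A$.

For the last row, Chebyshev iteration supplies a preconditioner in which $f$ has condition number at most $1/(\lambda t^2)$. This nested scheme leaves the product returned with the gradient unused, which matters only when $r$ is small.

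For $\lambda$ and $\mu$ bounded away from $1$, these bounds already give the order of the optimal time, $(c+\mu^{-1/2})\lambda^{-1/2}\log(1/\epsilon)$. They leave the rate undetermined, and with it the best value of $r$.

**Related literature.** The closest lower bound is that of Drori and Taylor [3] for a single oracle. Its rate is attained by the triple momentum method [16], and its exact value by ITEM [14]. Recent extensions treat exact proximal steps [15] and function values [2]. Our hard function adapts the construction of [3], a maximum over convex combinations, to a metric that is itself revealed gradually. We also use the classical tridiagonal matrices and resisting oracle [11, 12].

Lee and Wright [9] analyze inexact quadratic models under an accuracy condition like that of ACM. Gradient sliding [8] separates the costs of two oracles up to constant factors. For linear systems, inner and outer Chebyshev iterations are studied in [5, 6], and matrix-vector lower bounds in [1]. Chebyshev preconditioning is standard [4]. Our convergence proof uses positive real transfer functions, following the control-theoretic approach of [10, 13].

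### 2.3 Notation and Definitions

Let $a=\operatorname{artanh}\sqrt\mu$. For real $r>0$ put $q=e^{-2ar}$ and $t=\tanh(ar)=(1-q)/(1+q)$.

**Definition 1 (rate).** *Let $\rho=\rho(r)$ be the root in $(0,1)$ of*

$$(1-\rho)^2=\lambda t(1-q\rho). \tag{1}$$

*Put $\theta(r)=-\log\rho(r)$ and $\tau=(1-\rho)/(1+\rho)$.*

The left side of (1) minus the right side is a convex quadratic in $\rho$, positive at $q$ and negative at $1$. Hence the root is unique, simple and smooth in $r$, and it satisfies $q<\rho<1$. Equivalently, $0<\tau<t$.

## 3 A Method with a Fixed Schedule

Fix an integer $r\ge1$ and let $\mathsf T_r$ be the Chebyshev polynomial of degree $r$. Put

$$C=\mathsf T_r\Big(\frac{(1+\mu)I-2M}{1-\mu}\Big),\qquad \gamma=\mathsf T_r\Big(\frac{1+\mu}{1-\mu}\Big)=\frac{q+q^{-1}}2 .$$

The spectrum of $C$ lies in $[-1,1]$, and $\gamma I-C=P(M)M$ for a polynomial $P$ of degree $r-1$. The vector $P(M)b/\gamma$ is the Chebyshev approximation to the minimizer of the ACM-type model $\frac12\|\Delta x\|_M^2-b^\top\Delta x$.

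Our method applies one scalar recursion to the input of this solver and another to its output. All sequences vanish at negative indices, and $\zeta$ denotes the scaled delay

$$(\zeta w)_j=\rho\, w_{j-1}.$$

A rational function of $\zeta$ with no pole at $0$ acts on sequences through its Taylor series. This action is a linear recursion of finite order. Define

$$F=\frac{\lambda(1-\rho\zeta)}{1-\rho^2},\qquad Q=1-2\gamma\zeta+\zeta^2=(1-\zeta/q)(1-q\zeta),$$

$$N=(1-\zeta)-\tau(1+\zeta)F,\qquad D=(1-\zeta)F-\tau(1+\zeta).$$

Equation (1) says that $F(q)=\tau/t$, that is, $D(q)=0$. So $D=(1-\zeta/q)L$ for an affine function $L$. Set

$$p=\frac{N(q)}{L(q)},\qquad H=\frac ND-p\,\frac{1-\zeta^2}{Q},\qquad J=\frac{2L}{(1-\lambda)(1+\tau)^2(1-\rho\zeta)(1-q\zeta)} .$$

To the iterates $x_j$ we attach the sequences

$$\begin{aligned}
y_j&=x_j-M^{-1}\nabla f(x_j), & z&=F^{-1}\big(y-(1-\lambda)x\big),\\
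u&=(1-\zeta)z-\tau(1+\zeta)y, & v&=(1-\zeta)y-\tau(1+\zeta)z,\\
s&=u-Hv.
\end{aligned}\tag{2}$$

Only their images under $M$ are computed, so $M^{-1}$ is never applied.

> **Algorithm 1: Filtered Chebyshev updates**
>
> **Initialize:** $x_0=0$.
>
> **For** $j=0,1,\dots$
> 1. Make a gradient call at $x_j$ and form $My_j=Mx_j-\nabla f(x_j)$.
> 2. Compute $Ms_j$ from the recursions (2).
> 3. Compute $w_j=P(M)(Ms_j)$ with $r-1$ product calls.
> 4. Set $x_{j+1}=x_j+(Jw)_j$.

Each iteration takes time $c+r$, and the method stores $O(1)$ vectors.

## 4 Convergence Analysis

**Theorem 1.** *For every integer $r\ge1$ there is a constant $K=K(\lambda,\mu,r)$ such that, on every instance in every dimension, Algorithm 1 satisfies*

$$\|x_T-x^\star\|_M\le K\rho(r)^T\|x^\star\|_M\qquad\text{for all }T\ge0 .$$

**Remark 1.** Since $1-q\rho>1-q=t(1+q)$, equation (1) gives

$$1-\rho>\sqrt{1+q}\;t\sqrt\lambda .$$

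The gain over the nested guarantee $t\sqrt\lambda$ thus exceeds a factor $\sqrt{1+q}$, which approaches $\sqrt2$ for crude inner solves.

The proof rests on three lemmas.

**Lemma 1.** *We have $D(0)\ne0$ and $p>0$. The function $H$ has no pole in the closed unit disc, and $\operatorname{Re}H>0$ on the unit circle.*

**Lemma 2.** *The sequences of Algorithm 1 satisfy $(1-2\zeta C+\zeta^2)s=p(1-\zeta^2)v$.*

**Lemma 3.** *There is $K_0=K_0(\lambda,\mu,r)$ such that, for all $n\ge0$,*

$$\sum_{j=0}^n\rho^{-2j}\,u_j^\top Mv_j\le K_0\|x^\star\|_M^2 .$$

## 5 A Matching Lower Bound

**Theorem 2.** *Let $T\ge1$ be an integer, $r\ge1$ a real number, and $d\ge2rT+3$. Suppose a deterministic method makes at most $T$ gradient calls and at most $rT$ calls in total. Then there is an instance on $\mathbb R^d$ with $x^\star\ne0$ on which its output $\hat x$ satisfies*

$$\|\hat x-x^\star\|_M\ge\rho(r)^T\|x^\star\|_M .$$

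**Remark 2.** By (1), $\rho(r)>1-\sqrt\lambda$ for every finite $r$. So no bounded average number of inner steps preserves the optimal outer rate, even with warm starts and recycling. The formula contains two known rates as limits: the triple momentum rate $1-\sqrt\lambda$ as $r\to\infty$, and the Chebyshev rate $q$ as $\lambda\to1$.

The difficulty is that the hard function must be built before the schedule is known. We extend it by one link at each gradient call, choosing the link from the number of calls since the previous gradient. A single parameter $k$ is fixed in advance. The next lemma shows that, for any such $k$, uneven spacing of the gradient calls cannot help.

**Lemma 4.** *For each $k\in(1,1/\lambda)$ there is a differentiable, concave, nondecreasing function $\theta_k$ on $(0,\infty)$ with $0<\theta_k(r)<2ar$ such that $q=e^{-2ar}$ and $\beta=e^{-\theta_k(r)}$ satisfy*

$$\frac{(\beta-q)^2}{1-q^2}=(k-1)\big[1-\beta^2-\lambda k(1-q\beta)\big]. \tag{3}$$

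*Moreover, $\theta(r)=\min_k\theta_k(r)$, and the minimum is attained.*

**Lemma 5.** *Fix $k\in(1,1/\lambda)$ and a deterministic method that makes at most $R$ calls in dimension $d\ge2R+3$. There is an instance with $x^\star\neq0$ on which*

$$\|\hat x-x^\star\|_M\ge\exp\Big(-\sum_j\theta_k(r_j)\Big)\|x^\star\|_M .$$

*The sum runs over the gradient calls made on this instance, and $r_j$ counts the $j$-th gradient call together with the product calls that directly follow it.*

## 6 Optimal Balancing

We now let the method divide a time budget as it wishes. Define

$$\Gamma=\max_{r\ge1}\frac{\theta(r)}{c+r}, \tag{4}$$

and let $r^\star$ be a real maximizer. One exists because $\theta$ is positive, continuous and bounded. This is a worst-case counterpart of the progress-per-time rule in [7, equation (5)].

**Theorem 3.** *For every deterministic method that runs in time at most $B$, in dimension $d\ge2B+3$, there is an instance with $x^\star\ne0$ and*

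$$\|\hat x-x^\star\|_M\ge e^{-\Gamma B}\|x^\star\|_M .$$

*Algorithm 1 with $r=\lceil r^\star\rceil$ reaches $\|x_T-x^\star\|_M\le\epsilon\|x^\star\|_M$, for $\epsilon\in(0,1)$, in time at most*

$$\frac{c+\lceil r^\star\rceil}{c+r^\star}\cdot\frac{\log(1/\epsilon)}{\Gamma}+O_{\lambda,\mu,c}(1).$$

For a constant cost ratio, deterministic adaptivity can therefore improve the worst-case asymptotic time by at most the loss from rounding $r^\star$. When $\lambda$ is small, the best schedule is explicit.

**Corollary 4.** *Fix $\mu$ and $c$, and let $\lambda\to0$. Then $r^\star\to\max\{1,\xi/a\}$, where $\xi>0$ is the unique solution of*

$$\frac{e^{4\xi}-1}{3e^{2\xi}+1}-\xi=ac . \tag{5}$$

*Moreover, $\xi/a\sim\sqrt{2c/a}$ as $ac\to0$, and $\xi/a\sim\log(3ac)/(2a)$ as $ac\to\infty$.*

For small $\mu$, a model solve to constant accuracy takes on the order of $1/a\approx\mu^{-1/2}$ steps. If gradients are much cheaper than this, the best $r$ is of the order of the geometric mean of the two costs. If they are much more expensive, it grows logarithmically in $c$.

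## 7 Concluding Remarks

Equation (1) describes how gradients trade against inner steps for deterministic methods on smooth strongly convex problems in high dimension. It is a worst-case statement and is compatible with the gains from adaptivity that [7] reports on particular datasets.

We have not optimized the constant $K$ in Theorem 1. The lower bound does not cover randomized methods or coordinate access to $M$. The upper bound does not cover nonsmooth regularizers.

## A Proofs

### A.1 Convergence of Algorithm 1

In this subsection, inner products and norms are those induced by $M$. We write $g_j=M^{-1}\nabla f(x_j)$ for the gradient in this inner product.

**Proof of Lemma 1.** The quadratic $D$ has positive leading coefficient, $D(q)=0$ and $D(1)=-2\tau<0$. Its second root therefore exceeds $1$, and $L>0$ on $[0,1]$. In particular $D(0)=L(0)>0$. Since $F(q)=\tau/t$,

$$N(q)=(1-q)(1-\tau^2/t^2)>0,$$

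so $p>0$.

The only possible pole of $H$ in the closed disc is a simple pole at $q$. It is removable, because

$$(1-\zeta/q)H=\frac NL-p\,\frac{1-\zeta^2}{1-q\zeta}$$

vanishes at $\zeta=q$.

For $|\zeta|=1$, both $(1-\zeta^2)/Q=(\bar\zeta-\zeta)/(\bar\zeta+\zeta-2\gamma)$ and $(1-\zeta)(1+\bar\zeta)$ are purely imaginary. Hence

$$\operatorname{Re}H=\frac{\operatorname{Re}(N\bar D)}{|D|^2}=\frac{|1-\zeta|^2+\tau^2|1+\zeta|^2}{|D|^2}\operatorname{Re}F>0 .\qquad\square$$

**Proof of Lemma 2.** Substituting $y=Fz+(1-\lambda)x$ in (2) gives

$$u=Nz-(1-\lambda)\tau(1+\zeta)x,\qquad v=Dz+(1-\lambda)(1-\zeta)x .$$

Using $(1+\tau)\rho=1-\tau$, we obtain

$$\begin{aligned}
Du-Nv&=-(1-\lambda)\big[(1-\zeta)^2-\tau^2(1+\zeta)^2\big]x\\
&=-(1-\lambda)(1+\tau)^2(\rho-\zeta)(1-\rho\zeta)x .
\end{aligned}$$

Since $x_0=0$, steps 3 and 4 say that $(\rho-\zeta)x=\zeta J(\gamma-C)s$. As $L/(1-q\zeta)=D/Q$, this yields

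$$Du-Nv=-2\zeta\,\frac DQ\,(\gamma-C)s .$$

On the other hand, $u=s+Hv$ gives

$$Du-Nv=\frac DQ\big[Qs-p(1-\zeta^2)v\big].$$

The power series $D/Q$ is invertible because $D(0)\ne0$. Cancel it and use $Q+2\zeta(\gamma-C)=1-2\zeta C+\zeta^2$. $\square$

**Proof of Lemma 3.** The function $\phi(x)=f(x)-f(x^\star)-\frac\lambda2\|x-x^\star\|^2$ is convex and $(1-\lambda)$-smooth. Its value and gradient vanish at $x^\star$. Put

$$\sigma_j=g_j-\lambda(x_j-x^\star),\qquad h_j=(1-\lambda)\phi(x_j)-\tfrac12\|\sigma_j\|^2,$$

$$Y_j=y_j-x^\star=(1-\lambda)(x_j-x^\star)-\sigma_j,\qquad Z_j=z_j-x^\star .$$

We use the standard inequality [12, Theorem 2.1.5]

$$\phi(x')\ge\phi(x)+\langle\nabla\phi(x),x'-x\rangle+\frac{\|\nabla\phi(x')-\nabla\phi(x)\|^2}{2(1-\lambda)} .$$

For $(x',x)=(x_j,x^\star)$, $(x^\star,x_j)$ and $(x_{j-1},x_j)$, it reads

$$h_j\ge0,\qquad h_j\le\langle\sigma_j,Y_j\rangle,\qquad h_j-h_{j-1}\le\langle\sigma_j,Y_j-Y_{j-1}\rangle .$$

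Adding the last two with weights $1-\rho^2$ and $\rho^2$ gives, for $j\ge1$,

$$h_j-\rho^2h_{j-1}\le\langle\sigma_j,Y_j-\rho^2Y_{j-1}\rangle . \tag{6}$$

Because $1-\rho=\tau(1+\rho)$, for $j\geq1$ we have

$$u_j=Z_j-\rho Z_{j-1}-\tau(Y_j+\rho Y_{j-1}),\qquad v_j=Y_j-\rho Y_{j-1}-\tau(Z_j+\rho Z_{j-1}).$$

Expanding, with $(1+\tau)\rho=1-\tau$, gives the identity

$$\begin{aligned}
\langle u_j,v_j\rangle={}&(1+\tau)^2\langle Z_j-\rho^2Z_{j-1},\,Y_j-\rho^2Y_{j-1}\rangle\\
&-\tau\|Z_j+Y_j\|^2+\tau\rho^2\|Z_{j-1}+Y_{j-1}\|^2 .
\end{aligned}$$

The definition of $z$ gives $Z_j-\rho^2Z_{j-1}=-(1-\rho^2)\sigma_j/\lambda$. Also $(1+\tau)^2(1-\rho^2)=4\tau$. So (6) implies

$$\langle u_j,v_j\rangle\le\rho^2\Phi_{j-1}-\Phi_j,\qquad\text{where }\ \Phi_j=\frac{4\tau}\lambda h_j+\tau\|Z_j+Y_j\|^2\ge0 .$$

By telescoping, the sum in the lemma is at most $\langle u_0,v_0\rangle+\Phi_0$. The vectors $y_0,z_0,u_0,v_0$ are fixed multiples of $g_0$. Since $\|g_0\|\le\|x^\star\|$ and $h_0\le\frac12\|x^\star\|^2$, the claim follows. $\square$

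**Proof of Theorem 1.** Write $\tilde w_j=\rho^{-j}w_j$ for any sequence $w$. On rescaled sequences, $\zeta$ acts as the ordinary delay. We bound from below the two contributions of $u=s+Hv$ to the sum in Lemma 3.

Let $\delta=\min_{|\zeta|=1}\operatorname{Re}H>0$. Apply Parseval's identity to $\tilde v$ truncated after index $n$. By Lemma 1,

$$\sum_{j=0}^n\langle\widetilde{(Hv)}_j,\tilde v_j\rangle\ge\delta\sum_{j=0}^n\|\tilde v_j\|^2 .$$

Next take an $M$-orthonormal eigenbasis of $M$, and consider one coordinate, in which $C=\cos\varphi$. Lemma 2 and the expansion

$$\frac{1-\zeta^2}{1-2\zeta\cos\varphi+\zeta^2}=1+2\sum_{l\ge1}\cos(l\varphi)\zeta^l$$

give $\tilde s_n/p+\tilde v_n=2\sum_{j\le n}\cos((n-j)\varphi)\tilde v_j$ in this coordinate. Therefore

$$\sum_{j=0}^n\tilde s_j\tilde v_j=p\,\Big|\sum_{j=0}^ne^{\mathrm ij\varphi}\tilde v_j\Big|^2\ge\frac p4\big(\tilde s_n/p+\tilde v_n\big)^2 .$$

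Summing over coordinates and applying Lemma 3,

$$\frac p4\|\tilde s_n/p+\tilde v_n\|^2+\delta\|\tilde v_n\|^2\le K_0\|x^\star\|^2 .$$

Thus $\|v_n\|$ and $\|s_n\|$ are $O(\rho^n\|x^\star\|)$, with constants depending only on $\lambda,\mu,r$.

The poles of $J$ lie outside the closed unit disc, so its Taylor coefficients are absolutely summable. Also $\|\gamma I-C\|\le\gamma+1$. Step 4 now gives $\|x_{n+1}-x_n\|=O(\rho^n\|x^\star\|)$. Hence $x_n$ has a limit $x_\infty$, with $\|x_n-x_\infty\|\le K\rho^n\|x^\star\|$.

Let $g_\infty$ be the gradient at $x_\infty$. By (2), $y_n\to x_\infty-g_\infty$ and $z_n\to x_\infty-g_\infty/\lambda$. So

$$0=\lim v_n=(1-\rho)(1/\lambda-1)g_\infty,$$

and $x_\infty=x^\star$. $\square$

### A.2 The lower bound

**Proof of Lemma 4.** Write $\beta=(1-t\eta)/(1+t\eta)$ with $\eta\in(0,1)$. Then

$$1-\beta^2=\frac{4t\eta}{(1+t\eta)^2},\qquad \frac{(\beta-q)^2}{1-q^2}=\frac{t(1-\eta)^2}{(1+t\eta)^2},\qquad 1-q\beta=\frac{2t(1+\eta)}{(1+t)(1+t\eta)} .$$

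With $\Lambda(\eta)=\lambda(1+\eta)(1+t\eta)/(1+t)$, equation (3) becomes

$$(1-\eta)^2=4(k-1)\eta-2k(k-1)\Lambda(\eta). \tag{7}$$

*Existence and concavity.* Put $\omega=2\lambda k(k-1)$ and $m(\eta)=(1-\eta)^2-4(k-1)\eta+\omega(1+\eta)$. Then (7) is equivalent to

$$1+\frac1t=W(\eta),\qquad W(\eta)=\frac{\omega(1-\eta^2)}{m(\eta)} .$$

The monic quadratic $m$ has $m(0)>0$ and $m(1)=4(k-1)(\lambda k-1)<0$. Its roots thus satisfy $0<\eta_1<1<\eta_2$, and

$$\frac{W(\eta)}\omega=-1+\frac1{\eta_2-\eta_1}\Big(\frac{1-\eta_1^2}{\eta_1-\eta}+\frac{\eta_2^2-1}{\eta_2-\eta}\Big).$$

On $[0,\eta_1)$, the function $W$ is convex, has positive derivative, and increases from $W(0)<1$ to $\infty$. On $(\eta_1,1)$ it is negative. So for every $t>0$, equation (7) has exactly one solution $\eta=W^{-1}(1+1/t)$ in $(0,1)$.

The function $V(t)=tW^{-1}(1+1/t)$ is concave on $(0,\infty)$, being the perspective of a concave function. It satisfies $0<V(t)<t$ on the whole half-line, which forces $0\le V'\le1$. Define $\theta_k(r)=2\operatorname{artanh}V(\tanh ar)$. Then $0<\theta_k(r)<2ar$, and

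$$\theta_k'(r)=2a\,V'(t)\cdot\frac{1-t^2}{1-V(t)^2}.$$

The last fraction is nonincreasing on $(0,1)$, since its logarithmic derivative is $-2t/(1-t^2)+2VV'/(1-V^2)\le0$. Hence $\theta_k'$ is nonnegative and nonincreasing.

*Minimization over $k$.* Equation (7) can also be written as

$$2k(k-1)\big(2\eta^2-\Lambda(\eta)\big)=(2k\eta-1-\eta)^2 . \tag{8}$$

Equation (1) says that $\eta^\star=\tau/t\in(0,1)$ is a root of $2\eta^2-\Lambda(\eta)$. This quadratic is convex and negative at $0$. So (8) forces $\eta\ge\eta^\star$, that is, $\theta_k(r)\ge\theta(r)$.

For $k=(1+\eta^\star)/(2\eta^\star)$, both sides of (8) vanish at $\eta^\star$, so equality holds. This $k$ is admissible: $k>1$ and $\lambda k=\eta^\star(1+t)/(1+t\eta^\star)<1$. $\square$

**Proof of Lemma 5.** We first define an instance from a complete sequence of queries. We then show that the answer to each call depends only on the queries made so far.

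Suppose the method makes $n\le R$ calls, at $x_1,\dots,x_n$, and outputs $x_{n+1}=\hat x$. After seeing $x_i$, choose a Euclidean unit vector $b_i$ orthogonal to $x_1,\dots,x_i$ and $b_1,\dots,b_{i-1}$. Finally, choose a unit vector $b_\infty$ orthogonal to all these $2n+2$ vectors. This is possible because $d\ge2R+3$.

*The matrix.* Let $\nu=e^{-2a}$ and $\Sigma=(\nu^{|i-l|})_{i,l\le n+1}$. Let $M$ have matrix $\sqrt\mu\,\Sigma^{-1}$ on $b_1,\dots,b_{n+1}$ and be the identity on their orthogonal complement.

For $n\ge1$, the matrix $(1-\nu^2)\Sigma^{-1}$ is tridiagonal, with diagonal $(1,1+\nu^2,\dots,1+\nu^2,1)$ and off-diagonal entries $-\nu$. Since $(1-\nu)/(1+\nu)=\sqrt\mu$, Gershgorin's theorem gives $\mu I\preceq M\preceq I$. For $n=0$ this bound is immediate.

Write $\langle G,G'\rangle_*=G^\top M^{-1}G'$, with norm $\|\cdot\|_*$.

*The function.* Let the gradient calls have indices $i_1<\dots<i_T$, and put $i_{T+1}=n+1$. Then $r_j=i_{j+1}-i_j$. Define

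$$e_j=\mu^{1/4}b_{i_j}\quad(j\le T+1),\qquad q_j=\nu^{r_j},\quad \beta_j=e^{-\theta_k(r_j)}\quad(j\le T).$$

Put $q_{T+1}=\beta_{T+1}=0$ and $e_{T+2}=0$. By Lemma 4, $q_j\le\beta_j$. Let $\alpha_1=1$ and $\alpha_{j+1}=\beta_j\alpha_j$, and set

$$\Delta_j=\alpha_j\frac{\beta_j-q_j}{1-q_j^2}(e_{j+1}-q_je_j)\quad(j\le T),\qquad \Delta_{T+1}=\alpha_{T+1}\sqrt{(k-1)(1-\lambda k)}\;b_\infty .$$

For $j\le T+2$, let

$$S_j=e_1+\sum_{l<j}\Delta_l,\qquad G_j=S_j+(k-1)\alpha_je_j,$$

and put $G^\star=G_{T+2}=S_{T+2}$. The objective is

$$f(x)=\frac\lambda2\|x\|_M^2+(1-\lambda)\max_{G\in\operatorname{conv}\{G_1,\dots,G_{T+2}\}}\Big\{\frac{\langle G,G^\star\rangle_*}{\lambda}-G^\top x-\frac12\|G\|_*^2\Big\}. \tag{9}$$

The maximum is the conjugate, evaluated at $-x$, of a function that is $1$-strongly convex for $\|\cdot\|_*$. It is therefore convex and $M$-smooth, and its gradient is minus the maximizer. So $(M,f)$ is an instance.

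At $x=\frac{1-\lambda}\lambda M^{-1}G^\star$, the maximizer is $G^\star$ and $\nabla f(x)=0$. Hence

$$x^\star=\tfrac{1-\lambda}{\lambda}M^{-1}G^\star .$$

*Inner products.* For $j,l\le T+1$ we have $\langle e_j,e_l\rangle_*=\nu^{|i_j-i_l|}$. Thus $e_{j+1}-q_je_j$ and $\Delta_j$ are $*$-orthogonal to $e_1,\dots,e_j$. In particular, $e_1,\Delta_1,\dots,\Delta_{T+1}$ are mutually $*$-orthogonal. By (3) for $j\le T$, and directly for $j=T+1$,

$$\|\Delta_j\|_*^2=(k-1)\alpha_j^2\big[1-\beta_j^2-\lambda k(1-q_j\beta_j)\big]. \tag{10}$$

Induction gives $\langle e_j,S_j\rangle_*=\alpha_j$, the step being $q_j\alpha_j+\alpha_j(\beta_j-q_j)=\alpha_{j+1}$. Consequently, for $l\le j\le T+1$,

$$\langle e_j,G^\star\rangle_*=\alpha_j,\qquad \langle e_j,G_l\rangle_*=k\alpha_l\,q_l\cdots q_{j-1}\le k\alpha_j .$$

Now $G_j-G_{j+1}=(k-1)(\alpha_je_j-\alpha_{j+1}e_{j+1})-\Delta_j$. With (10), this gives

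$$\begin{aligned}
\langle G_j-G_{j+1},G^\star\rangle_*&=\lambda k(k-1)\alpha_j^2(1-q_j\beta_j),\\
\langle G_j-G_{j+1},G_l\rangle_*&=(k-1)\alpha_j(1-q_j\beta_j)\langle e_j,G_l\rangle_* .
\end{aligned}$$

Therefore

$$\langle G_j-G_{j+1},\,G^\star/\lambda-G_l\rangle_*\ge0\qquad(l\le j\le T+1). \tag{11}$$

*The answers do not depend on later queries.* The query $x_i$ is orthogonal to $b_l$ for $l\ge i$. So

$$Mx_i=x_i+\sum_{l<i}(b_l^\top x_i)(Mb_l-b_l).$$

By tridiagonality, this involves only $b_1,\dots,b_i$, with coefficients that do not depend on $n$.

Consider the $j$-th gradient call, at $x=x_{i_j}$. Let $G$ maximize the concave function in (9) over the smaller set $\operatorname{conv}\{G_1,\dots,G_j\}$. Let $\ell$ be the derivative of that function at $G$, viewed as a linear functional. Optimality gives $\ell(G_l)\le\ell(G)$ for $l\le j$.

For $l\ge j$, the vector $G_l-G_{l+1}$ lies in the span of $e_j,\dots,e_{T+1},b_\infty$, so it is orthogonal to $x$. By (11),

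$$\ell(G_l-G_{l+1})=\langle G_l-G_{l+1},\,G^\star/\lambda-G\rangle_*\ge0 .$$

Hence $\ell(G_l)\le\ell(G_j)\le\ell(G)$ for $l>j$ as well, and $G$ is the maximizer over the full set.

On the smaller set, $\langle\cdot,G^\star\rangle_*=\langle\cdot,S_j\rangle_*$. The vectors $G_1,\dots,G_j,S_j$ and their $*$-inner products are determined by $i_1,\dots,i_j$ and $e_1,\dots,e_j$. So $f(x)$ and $\nabla f(x)$ can be computed at the time of the call.

We may therefore answer the calls online by these formulas. Every resulting transcript of at most $R$ calls comes from a genuine instance, so the method stops within its budget. By determinism, it repeats the same run on the final instance.

*The error.* The vectors $e_{T+1}$ and $b_\infty$ are $*$-orthonormal, and $e_{T+1}^\top\hat x=b_\infty^\top\hat x=0$. Put $A=1+(k-1)(1-\lambda k)$. Bessel's inequality, applied to $M(x^\star-\hat x)$, gives

$$\|\hat x-x^\star\|_M^2\ge(e_{T+1}^\top x^\star)^2+(b_\infty^\top x^\star)^2=\Big(\frac{1-\lambda}\lambda\Big)^2A\,\alpha_{T+1}^2 .$$

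By (10) and $1-q_j\beta_j\ge1-\beta_j^2$,

$$1\le\|G^\star\|_*^2=1+\sum_{j=1}^{T+1}\|\Delta_j\|_*^2\le1+(k-1)(1-\lambda k)\sum_{j=1}^{T+1}(\alpha_j^2-\alpha_{j+1}^2)=A .$$

Thus $x^\star\ne0$ and $\|\hat x-x^\star\|_M\ge\alpha_{T+1}\|x^\star\|_M$, where $\alpha_{T+1}=\exp(-\sum_j\theta_k(r_j))$. $\square$

**Proof of Theorem 2.** By Lemma 4, choose $k$ with $\theta_k(r)=\theta(r)$, and apply Lemma 5. Extend $\theta_k$ continuously by $\theta_k(0)=0$, and pad the list $(r_j)$ with zeros to length $T$. Since $\sum_jr_j\le rT$, concavity and monotonicity give

$$\sum_j\theta_k(r_j)\le T\theta_k(r)=T\theta(r).\qquad\square$$

### A.3 The optimal balance

**Proof of Theorem 3.** Choose $k$ with $\theta_k(r^\star)=\theta(r^\star)$. Since $\theta_k\ge\theta$ and both are differentiable on $(0,\infty)$, their derivatives agree at $r^\star$.

The function $\theta(r)-\Gamma(c+r)$ attains its maximum over $[1,\infty)$, namely $0$, at $r^\star$. So $(\theta'(r^\star)-\Gamma)(r-r^\star)\le0$ for $r\ge1$. By concavity of $\theta_k$,

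$$\theta_k(r)\le\theta(r^\star)+\theta'(r^\star)(r-r^\star)\le\Gamma(c+r)\qquad(r\ge1).$$

The method makes at most $B$ calls, and $\sum_j(c+r_j)\le B$. Lemma 5 now gives the lower bound.

For the upper bound, $\theta=\min_k\theta_k$ is nondecreasing, so $\theta(\lceil r^\star\rceil)\ge\Gamma(c+r^\star)$. Apply Theorem 1, with time $c+\lceil r^\star\rceil$ per iteration. $\square$

**Proof of Corollary 4.** By (1), $1-\rho\le\sqrt\lambda$ and

$$(1-\rho)^2/\lambda=t(1-q)+tq(1-\rho).$$

Hence, uniformly in $r$ as $\lambda\to0$,

$$\frac{\theta(r)}{\sqrt\lambda}\to\psi(ar),\qquad \psi(\xi)=\sqrt{(1-e^{-2\xi})\tanh\xi}.$$

The function $\psi$ is bounded and increasing, with $\psi(0)=0$. It is strictly concave, being the geometric mean of two positive strictly concave functions. So $\psi(\xi)/(ac+\xi)$ increases up to a unique maximizer and then decreases.

The maximizer solves $\psi/\psi'-\xi=ac$. Differentiation gives $\psi/\psi'=(e^{4\xi}-1)/(3e^{2\xi}+1)$, which yields (5). Thus $\psi(ar)/(c+r)$ has the unique maximizer $\max\{1,\xi/a\}$ on $[1,\infty)$ and tends to $0$ at infinity. Uniform convergence then implies convergence of the maximizers $r^\star$.

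Finally, the left side of (5) is increasing. It is asymptotic to $\xi^2/2$ as $\xi\to0$ and to $e^{2\xi}/3$ as $\xi\to\infty$, which gives the two regimes. $\square$
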